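# Guaranteeing the Distribution of Winnings in Games with Incomplete Information

Claude

*Autonomous unpublished manuscript*

## Abstract

An equilibrium of a zero-sum extensive game guarantees an expected payoff, but matches are decided by realized winnings. In a one-card poker game, an exact equilibrium loses 64% of long matches to an opponent who has no advantage in expectation. We ask whether a player can guarantee the distribution of his winnings instead. We show that every symmetric game has a canonical variance. When it is positive, one strategy keeps the winnings above a Brownian motion of that variance, up to $O(\log n)$, on every stretch of the first $n$ rounds and against every opponent. The strategy observes only its own payoffs, and knows neither the length of the match nor how it is scored. The logarithm is optimal, and for general games we determine exactly which positive variances can be guaranteed. Unlike safety in expectation, this guarantee conflicts with regret minimization: average regret $\epsilon$ can force an error of order $1/\epsilon$, which we attain up to a logarithmic factor.

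## 1 Introduction

Programs for large extensive games are commonly built by approximating a Nash equilibrium, and judged by playing long matches. Zinkevich, Johanson, Bowling and Piccione [1] introduced counterfactual regret minimization (CFR) for the first task. In explaining the second, they convert a small edge per hand into the number of hands needed to finish ahead with 95% probability. Such a conversion treats the winnings as a random walk, which is correct when both strategies are fixed. But the reason to compute an equilibrium is that its guarantee holds against any opponent. Can a player guarantee the random walk as well as its mean?

Repeating an equilibrium does not suffice. An opponent with several best responses can choose among their variances, and the benefit of doing so is well understood when only one side adapts [2, 3, 4]. The standard guarantees against adaptive opponents do not address this. Approachability [5] and regret bounds control $n$ rounds of winnings to within order $\sqrt n$, which is the size of the fluctuations in question. Safe learning and safe exploitation [6, 7, 8] keep the expected loss bounded but leave its distribution open. The game-theoretic central limit theorem [9] does concern distributions, but it supplies the player with a market in squared increments and a single claim to hedge. Backward induction likewise solves one match, with one length and one scoring rule.

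In this paper we give one strategy that is nearly optimal for all match lengths and monotone scoring rules at once. It forecasts the square of its next payoff, and tilts slightly away from equilibrium so that an opponent who distorts the variance has to pay for it. We characterize when such a guarantee is possible, find its optimal error, and determine up to a logarithm what it costs in regret. To our knowledge these questions have not been considered before. We first fix notation and recall why a fixed strategy fails.

## 2 Extensive Games, Matches, and Regret

We consider finite two-player zero-sum extensive games with perfect recall. Strategies are identified with mixtures of reduced pure strategies. We shift and scale player 1's utility so that the game has value zero and all payoffs lie in $[-1,1]$.

### 2.1 Equilibria and Their Variances

Let $u(\sigma_1,\sigma_2)$ be the expected payoff to player 1, and $q(\sigma_1,\sigma_2)$ the expected square of that payoff. Both are bilinear. Let $\Sigma_i^*$ be the polytope of equilibrium strategies of player $i$. Different equilibria can have different variances, so we single out two numbers.

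**Definition 1** *The **variances of the game** are*
$$v_+=\max_{\sigma_1\in\Sigma_1^*}\min_{\sigma_2\in\Sigma_2^*}q(\sigma_1,\sigma_2),\qquad v_-=\min_{\sigma_1\in\Sigma_1^*}\max_{\sigma_2\in\Sigma_2^*}q(\sigma_1,\sigma_2).$$

Either may be the larger. By the minimax theorem for $q$, exchanging the players exchanges $v_+$ and $v_-$. Hence they coincide in a **symmetric** game, one in which swapping the two strategies negates the payoff in distribution. They also coincide when the equilibrium is unique.

### 2.2 Matches and Regret

In round $t$ of a match the players use strategies $\sigma_1^t,\sigma_2^t$, and player 1 receives the random payoff $X_t$. His winnings are $S_n=X_1+\dots+X_n$. The opponent knows his rule and may see everything about earlier rounds, including his cards. As in [1], his **average overall regret** is
$$R^n=\frac1n\max_{\sigma_1}\sum_{t=1}^n\big(u(\sigma_1,\sigma_2^t)-u(\sigma_1^t,\sigma_2^t)\big).$$
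If he observes $\sigma_2^t$ after each round, CFR ensures $R^n=O(1/\sqrt n)$ [1, Theorem 4].

Intervals $I=(s,t]$ consist of integers. For any sequence $d$ of per-round quantities, write $d(I)=\sum_{t\in I}d_t$. The standard normal distribution function is $\Phi$.

### 2.3 Playing a Fixed Strategy

The following is known in substance [2, 3]. The appendix includes a short proof.

**Theorem 2** *Suppose player 1 always uses $\sigma_1$, and the opponent has two replies with $u=0$ and with $q=a^2$ and $q=b^2$, where $0<a<b$. For each $z\ge0$ she can play the $n$-round match so that*
$$\Pr(S_n+z\sqrt n<0)\ge\frac{2b}{a+b}\,\Phi(-z/b)-o(1).$$

She gambles when behind and plays quietly when ahead. With $z=0$ she wins with limiting probability at least $b/(a+b)>1/2$, without gaining anything in expectation.

## 3 Shortfall

We compare the winnings with a Brownian motion $W$ of variance $v$ per round, and write $W((s,t])=W_t-W_s$. As usual for stochastic dominance, the comparison is made through a coupling, in which $W$ may depend on the whole match. For random variables $Z_n$, write $Z_n\preceq\log n$ if there is a constant $C$ with
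$$\Pr\big(Z_n>C(\log 2n+x)\big)\le e^{-x}\qquad\text{for all }n\ge1,\ x\ge0.$$

**Definition 3** *Given a coupling of the match with $W$, the **shortfall** is*
$$D_n=\max_{I\subseteq(0,n]}\big(W(I)-X(I)\big),$$
*where $I$ ranges over intervals, including the empty one. A match strategy **secures variance $v$** if against every opponent there is a coupling with $D_n\preceq\log n$, with a constant that does not depend on the opponent.*

Thus the player does nearly as well as the Brownian motion on every stretch of the match simultaneously. Our main result says exactly when this is possible.

**Theorem 4** *Let $v>0$.*

*(a) Player 1 can secure variance $v$ if and only if $v_-\le v\le v_+$. He can then do so while carrying no information from one round to the next except his past payoffs.*

*(b) For all strategies and all couplings, $\Pr\big(D_n\ge\lfloor (v/6)\log n\rfloor\big)\to1$.*

The range for player 2 is $v_+\le v\le v_-$. So unless $v_+=v_-=0$, at least one player can secure a positive variance. In a symmetric game with $v_+>0$, both can, and the variance is unique.

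**Corollary 5** *If a strategy secures variance $v>0$, there is a constant $C$ such that for every opponent, every $n$ and every coordinatewise nondecreasing measurable $F:\mathbf R^n\to[0,1]$,*
$$\mathbf E\,F(S_1,\dots,S_n)\ge\mathbf E\,F(W_1-C\log2n,\dots,W_n-C\log 2n)-1/n.$$
*In particular, $\Pr(S_n>z)\ge\Phi(-z/\sqrt{vn})-O(\log n/\sqrt n)$, uniformly in $z$.*

This follows from $S_t\ge W_t-D_n$, with $x=\log n$. The objective $F$ can describe finishing ahead, beating a handicap, or reaching a target before going broke. When $v_-=v_+>0$, player 2 can enforce the corresponding upper bound. The value of every such match is then its Brownian value, up to a shift of $O(\log n)$ chips and an error of $1/n$.

### 3.1 The Strategy

Consider the **tilted game** with expected utility $u_\theta=u+\theta q$. It has the original game tree, with each terminal payoff $X$ replaced by $X+\theta X^2$. The next lemma is Mills' marginal value theorem [10] with a remainder term.

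**Lemma 6** *There is a constant $K\ge1$ with the following property. Let $|\theta|\le1/K$, and let $v_\theta$ be $v_+$ for $\theta\ge0$ and $v_-$ otherwise. Then player 1 can guarantee $u_\theta\ge\theta v_\theta-K\theta^2$, and player 2 can guarantee $u_\theta\le\theta v_\theta+K\theta^2$. Each can do so by mixing four fixed strategies.*

If $v_-\le v\le v_+$, then $\theta v_\theta\ge\theta v$, so player 1 can guarantee $u\ge\theta(v-q)-K\theta^2$. In effect he can place a side bet on the variance, of either sign, for a fee quadratic in the stake. The opponent cannot decline it.

The strategy sizes this bet with a forecast $y_t\in[0,1]$ of $X_t^2$. Section A.3 gives the forecasting rule, which is deterministic and uses only past payoffs. With a parameter $\epsilon\in(0,1]$, set
$$\beta(y)=\frac{v-y}{v+y},\qquad\beta_t=\beta(y_t),\qquad\kappa=\frac{\epsilon v}{2K},\qquad\theta_t=\kappa\beta_t.\tag{1}$$
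Let $\hat\sigma^t$ be any strategy such that
$$u_{\theta_t}(\hat\sigma^t,\sigma_2)\ge\theta_tv-K\theta_t^2-1/t\qquad\text{for all }\sigma_2.\tag{2}$$
For Theorem 4, take $\epsilon=1$ and play $\hat\sigma^t$. It can be mixed from the four strategies of Lemma 6. The tolerance $1/t$ also allows it to be computed by $O(t^2)$ iterations of CFR on the tilted game.

### 3.2 The Price of Low Regret

A player may also want to exploit weak opponents. In expectation this is nearly free: average regret $O(\sqrt{\log n/n})$ is compatible with a bounded total loss relative to a fixed strategy [6, 7]. In distribution there is a trade-off.

Suppose player 1 observes $\sigma_2^t$ after each round, and a learning algorithm such as CFR proposes strategies $\rho^t$. He plays $\sigma_1^t=p_t\rho^t+(1-p_t)\hat\sigma^t$, where $p_1=1$ and
$$\Delta_t=u_{\theta_t}(\rho^t,\sigma_2^t)-u_{\theta_t}(\hat\sigma^t,\sigma_2^t),\qquad p_{t+1}=\min\Big\{1,\ p_t\Big(1+\frac\epsilon8(\Delta_t-\epsilon)\Big)\Big\}.\tag{3}$$
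This is a multiplicative update in the style of [6, 7], applied to the tilted utilities.

**Theorem 7** *Let $v>0$ and $v_-\le v\le v_+$. At every time, the average regret of this strategy exceeds that of the sequence $\rho^t$ by at most $4\epsilon$. Against every opponent there is a coupling with $\epsilon D_n\preceq\log n$, where the constant depends only on $v$ and $K$.*

The factor $1/\epsilon$ is needed. Call a pure strategy **undominated** if no mixture of the other pure strategies does at least as well against every $\sigma_2$.

**Theorem 8** *Let $v>0$. Suppose some undominated pure best response $s$ to some $\sigma_2^*\in\Sigma_2^*$ has $q(s,\sigma_2^*)\ne v$. There are $c,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $n\ge\epsilon^{-2}$. If a match strategy has $\mathbf E R^n\le\epsilon$ against every fixed opponent, then against some fixed opponent every coupling has $\mathbf ED_n\ge c/\epsilon$.*

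When the equilibrium is unique, every pure strategy in its support is undominated, since substituting a dominating mixture would give another equilibrium. The hypothesis then holds unless all those strategies have variance $v$ against $\sigma_2^*$. Under the hypothesis, every algorithm with CFR's regret bound has shortfall $\Omega(\sqrt n)$. If also $v_-\le v\le v_+$, then for $0<\alpha\le1/2$ the least shortfall compatible with average regret $O(n^{-\alpha})$ at horizon $n$ is $n^\alpha$, up to a factor $O(\log n)$.

## 4 Application to Poker

Following [1], we make heads-up poker symmetric by treating two hands with exchanged seats as one round. A coin decides the initial seating. Every finite heads-up poker game then has a single variance $v=v_+=v_-$, however many equilibria it has. We work through a small example, measuring payoffs in antes without rescaling.

Both players ante 1. The bettor privately draws a winning or a losing card with equal probability. With a winning card he bets 2. With a losing card he either gives up or bluffs by betting 2. The other player calls or folds. If the bluffing and calling probabilities are $P$ and $Q$, the bettor's payoff has
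$$\text{mean }\ \tfrac12-2(P-\tfrac12)(Q-\tfrac12),\qquad\text{second moment }\ 1+4(1+P)Q.\tag{4}$$
The equilibrium is $P=Q=1/2$. Against it, each of these replies breaks even over a round.

| Reply | Variance per round |
|---|---|
| Never bluff, never call | 3.5 |
| Equilibrium | 7.5 |
| Always bluff, always call | 11.5 |

By Theorem 2, the equilibrium loses a long match with probability at least $\sqrt{11.5}/(\sqrt{3.5}+\sqrt{11.5})\approx0.64$. A head start of $1.645\sqrt{7.5n}$ would win 95% of matches between equilibrium players, but guarantees at most about 88%. With a bet of $B$ in place of 2, the extreme variances grow like $B$ and $B^2$, so the probability of losing approaches one.

Now let player 1 bluff with probability $\frac12+3\theta$ and call with probability $\frac12-\theta$. By Equation 4, against any reply, his mean plus $\theta$ times his second moment is $\frac12+4\theta+O(\theta^2)$ as bettor and $-\frac12+4\theta+O(\theta^2)$ as caller. The expected product of his two payoffs is $-\frac14+O(\theta)$. Hence
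$$u+\theta(q-7.5)=O(\theta^2).$$
Against an equilibrium reply $u\le0$, so letting $\theta\to0$ from both sides shows that $v=7.5$. The strategy of Section 3.1 can therefore use these tilts. It bluffs more and calls less when it forecasts small pots, and does the reverse when it forecasts large ones. By Corollary 5 it restores the 50% and 95% figures against every opponent, up to $O(\log n/\sqrt n)$.

Theorem 8 also applies. Never bluffing and never calling is the only best response to an opponent who bluffs with probability $1/4$ and calls with probability $3/4$. It is therefore undominated, and its variance against the equilibrium is $3.5\ne v$.

## 5 Conclusion

We introduced shortfall, which measures how far a player's winnings are from dominating a Brownian motion. We characterized the positive variances for which it can be kept logarithmic, and showed that low regret forces it to grow. Three matters remain open. Theorems 7 and 8 differ by a logarithmic factor, and the case $v=0$ is not covered. Finally, the constant $K$ may be large and our forecaster is not tuned for speed, so we make no claim about performance in full Texas Hold'em.

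## A Appendix

Constants $C$ may change from line to line. By the union bound, the relation $\preceq\log n$ is preserved by adding two variables, and by taking the maximum of polynomially many variables that share a constant.

### A.1 Proof of Theorem 2

Define
$$H(x)=\begin{cases}\frac{2a}{a+b}\Phi(x/a)&x<0,\\[2pt] 1-\frac{2b}{a+b}\Phi(-x/b)&x\ge0.\end{cases}$$
The values and first two derivatives agree at zero, and $H''$ is Lipschitz. The function $F(r,x)=H(x/\sqrt r)$ satisfies $F_r=\frac12a^2F_{xx}$ for $x<0$ and $F_r=\frac12b^2F_{xx}$ for $x\ge0$. Also $F_{xx}$ is $O(r^{-3/2})$-Lipschitz in $x$, and $F_{rr}=O(r^{-2})$.

Let $V_t=S_t+z\sqrt n+n^{1/3}$. The opponent uses variance $b^2$ when $V_{t-1}\ge0$ and $a^2$ otherwise. For $r\ge2$, Taylor's theorem gives
$$\mathbf E\,F(r-1,V_t)=\mathbf E\,F(r,V_{t-1})+O(r^{-3/2}).$$
Summing as $r$ decreases from $n+\sqrt n$ gives $\mathbf E\,F(\sqrt n,V_n)=H(z)+o(1)$. If $S_n+z\sqrt n\ge0$, then $F(\sqrt n,V_n)\ge H(n^{1/12})=1-o(1)$. Since $F\ge0$, this event has probability at most $H(z)+o(1)$. ∎

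### A.2 Proof of Lemma 6

Let $\sigma^0\in\Sigma_1^*$ attain $v_+$. The set $\Sigma_2^*$ is defined by the constraints $u(s,\sigma_2)\le0$ for pure $s$. Linear programming duality gives multipliers $\mu_s\ge0$ such that
$$q(\sigma^0,\sigma_2)+\sum_s\mu_su(s,\sigma_2)\ge v_+\qquad\text{for all }\sigma_2.$$
Since $u(\sigma^0,\cdot)\ge0$, we may add any positive multiple of $\sigma^0$ to $\mu$. So for every large enough $K$ we may take $\mu=K\sigma^1$ for a strategy $\sigma^1$. For $0\le\theta\le1/K$, the mixture $(1-K\theta)\sigma^0+K\theta\sigma^1$ has
$$u\ge K\theta\,u(\sigma^1,\sigma_2),\qquad q\ge q(\sigma^0,\sigma_2)-K\theta.$$
Hence $u+\theta q\ge\theta v_+-K\theta^2$. For $\theta<0$, repeat the argument with $-q$, whose maximin value on $\Sigma_1^*\times\Sigma_2^*$ is $-v_-$. Exchanging the players, which exchanges $v_+$ and $v_-$, and replacing $\theta$ by $-\theta$ gives the claim for player 2. ∎

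### A.3 The Forecaster

We need forecast errors that look like noise at every time scale. A **dyadic interval** has the form $((i-1)2^l,i2^l]$ with $i\ge1$ and $l\ge0$. Let $\mathcal J_n$ consist of the dyadic intervals $J$ contained in $(n-7|J|,n]$. It has at most seven intervals of each length. Define the **energy** of a sequence $d$ by
$$\mathcal E_n(d)=\sum_{J\in\mathcal J_n}\frac{d(J)^2}{|J|},$$
and let $\mathcal E_n^L(d)$ be the same sum restricted to $|J|\ge L$. Their square roots are seminorms. The omitted terms satisfy
$$\mathcal E_n(d)-\mathcal E_n^L(d)\le14L\max_t d_t^2.\tag{5}$$

**Lemma 9** *Let $n,L\ge1$.*

*(a) There is a set $\mathcal C_{n,L}$ of at most $(2n)^{17}$ vectors $c\in\mathbf R^n$ such that $\mathcal E_n^L(d)^{1/2}\le2\max_c\langle c,d\rangle$ for all $d$. Each satisfies $\|c\|_2^2\le41$ and $c_t^2\le\min\{2/L,\,14/(n-t)\}$.*

*(b) Every interval $I\subseteq(0,n]$ has $d(I)^2\le49|I|\max_{t\le n}\mathcal E_t(d)$.*

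*(c) Suppose an adapted sequence satisfies $\mathbf E[e^{\lambda\zeta_t}\mid\text{past}]\le e^{C_0\lambda^2}$ for $|\lambda|\le\lambda_0$. Then $\Pr(\mathcal E_n^L(\zeta)>CL)\le(2n)^{17}e^{-L}$, where $C$ depends only on $C_0$ and $\lambda_0$. In particular, bounded martingale differences have $\mathcal E_n(\zeta)\preceq\log n$.*

**Proof:** (a) Let $k\le7\log_2(2n)$ be the number of intervals in the sum. If $k=0$, use the zero vector. Otherwise take a $\frac12$-net of the unit sphere of $\mathbf R^k$ with at most $5^k\le(2n)^{17}$ points. To each point $b$ associate $c=\sum_Jb_J\mathbf 1_J/\sqrt{|J|}$. The net property gives the bound on the energy.

Normalized indicators of lengths $2^l$ and $2^{l'}$ have inner product at most $2^{-|l-l'|/2}$. So their Gram matrix has row sums at most 41, and $\|c\|_2^2\le41$. By Cauchy–Schwarz, $c_t^2\le\sum_{J\ni t}1/|J|$. This sum has at most one term per length, and each length is at least $\max\{L,(n-t)/7\}$.

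(b) Partition $I$ into dyadic intervals, at most two of each length. The square roots of their lengths sum to at most $7\sqrt{|I|}$. Each belongs to $\mathcal J_t$ for its right endpoint $t$.

(c) For $c\in\mathcal C_{n,L}$ put $\lambda_t=\lambda_0\sqrt{L/2}\,c_t$, so $|\lambda_t|\le\lambda_0$. By Markov's inequality, $\sum_t\lambda_t\zeta_t\le C_0\sum_t\lambda_t^2+L$ except with probability $e^{-L}$. This gives $\langle c,\zeta\rangle\le C\sqrt L$. Apply the union bound and (a). For the last claim take $L=x+17\log2n$ and use Equation 5. ∎

The next lemma uses the defensive forecasting method of Vovk, Takemura and Shafer [11].

**Lemma 10** *There is a deterministic rule choosing $y_t\in[0,1]$ from $X_1,\dots,X_{t-1}$ with the following property. Put $e_t=X_t^2-y_t$. For every payoff sequence, every $n$ and every interval $I\subseteq(0,n]$,*
$$\sum_{t\in I}\Big(\beta_te_t-\frac v8\beta_t^2\Big)\le\frac4v\log(4n^2),\qquad\mathcal E_n\big((1+\beta)^2e\big)\le C\log2n.\tag{6}$$

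**Proof:** A test $k$ is a sequence of continuous functions $f_{k,t}$ on $[0,1]$, with a weight $w_k$. We use two families.

- For each $s\ge0$, take $f_t(y)=\frac v4\beta(y)\mathbf 1[t>s]$, with weight $1/(4(s+1)^2)$.
- For each $n$ and $c\in\mathcal C_{n,1}$, take $f_t(y)=\sqrt{\log2n}\;c_t(1+\beta(y))^2$ for $\sqrt n\le t\le n$ and zero otherwise, with weight $(2n)^{-19}$.

The weights sum to less than one, and only polynomially many tests are nonzero in round $t$. Define
$$Z_{k,t}=\prod_{s\le t}\big(1+e_s\tanh f_{k,s}(y_s)\big),\qquad\Psi_t(y)=\sum_kw_kZ_{k,t-1}\tanh f_{k,t}(y).$$
Choose $y_t=0$ if $\Psi_t(0)\le0$. Otherwise choose $y_t=1$ if $\Psi_t(1)\ge0$, and failing that choose the smallest zero of $\Psi_t$. In every case $\Psi_t(y_t)e_t\le0$. So $\sum_kw_kZ_{k,t}$ never increases, and $Z_{k,t}\le1/w_k$.

For $|z|\le1$, convexity gives $1+z\tanh f\ge\exp(fz)/\cosh f\ge\exp(fz-f^2/2)$. Therefore
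$$\sum_{s\le t}f_{k,s}(y_s)e_s\le\frac12\sum_{s\le t}f_{k,s}(y_s)^2+\log(1/w_k).$$
For the first family this is the first claim. For the second it gives
$$\sum_{\sqrt n\le t\le n}c_t(1+\beta_t)^2e_t\le C\sqrt{\log2n}.$$
The terms with $t<\sqrt n$ add $O(1)$, because there $|c_t|\le C/\sqrt n$. Lemma 9(a) gives the second claim. ∎

### A.4 Proof of Theorems 4 and 7

We will show that the winnings nearly dominate a martingale whose variance is right at every scale. The following tool then supplies the Brownian motion. It is a strong approximation in the manner of Komlós, Major and Tusnády [12]. The versions in [12, 13, 14] concern independent or stationary sequences, so we prove the form we need in Section A.6.

**Lemma 11** *Let $v>0$, and let $Y_t$ be martingale differences with $|Y_t|\le7$ and $\mathcal E_n(Y^2-v)\preceq\log n$. There is a coupling with a Brownian motion $W$ of variance $v$ such that $|Y((0,n])-W_n|\preceq\log n$. The constant depends only on $v$ and the constant in the hypothesis.*

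Assume $v>0$ and $v_-\le v\le v_+$. Then $v\le1$ and $|\theta_t|\le\kappa\le\epsilon/2$. We treat both strategies together. The strategy of Theorem 4 is the case $\epsilon=1$, $p_t\equiv0$.

**Regret.** Put $z_t=\epsilon(\Delta_t-\epsilon)/8$. Since $|\Delta_t|\le3$, we have $|z_t|\le1/2$. Equation 3 gives $p_tz_t\ge p_{t+1}-p_t$, so on every interval
$$\sum_{t\in I}p_t(\Delta_t-\epsilon)\ge-8/\epsilon.\tag{7}$$
This also holds when $p_t\equiv0$.

For Theorem 7, let $\phi(p)=\log p-p$. It is maximized at $p_1=1$, and truncation at 1 can only increase it. Thus
$$\phi(p_{t+1})-\phi(p_t)\ge\log(1+z_t)-p_tz_t\ge(1-p_t)z_t-z_t^2.$$
Summing gives $\sum_{t\le n}(1-p_t)z_t\le n\epsilon^2/4$, and so $\sum_{t\le n}(1-p_t)\Delta_t\le3\epsilon n$. Finally,
$$u(\rho^t,\sigma_2^t)-u(\sigma_1^t,\sigma_2^t)\le(1-p_t)\Delta_t+|\theta_t|.$$
This proves the regret bound.

**The comparison martingale.** Let $\xi_t$ be independent fair signs, used only in the analysis. Let $\mathbf E_t$ denote expectation given all earlier rounds and signs and all the mixed strategies selected for round $t$. Write $m_t=\mathbf E_tX_t$ and $q_t=\mathbf E_tX_t^2$. Define
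$$Y_t=(1+\beta_t)(X_t-m_t)+\xi_t\sqrt{v\beta_t^2+(1+\beta_t)^2m_t^2}.$$
Then $|Y_t|\le7$ and $\mathbf E_tY_t=0$. Equation 1 implies $(1+\beta_t)^2y_t+v\beta_t^2=v$, so
$$\mathbf E_tY_t^2=(1+\beta_t)^2q_t+v\beta_t^2=v+(1+\beta_t)^2\,\mathbf E_te_t.$$
Hence $Y_t^2-v$ is $(1+\beta_t)^2e_t$ plus a bounded martingale difference. Lemmas 10 and 9(c) give $\mathcal E_n(Y^2-v)\preceq\log n$. By Lemma 11 there is a Brownian motion with
$$\max_{I\subseteq(0,n]}|W(I)-Y(I)|\preceq\log n.\tag{8}$$
We couple $W$ to the match by drawing it from its conditional law given $Y$.

**The opponent pays for the difference.** We now bound $Y(I)-X(I)$, dropping the subscript $t$ where convenient. Put
$$\ell=-\theta(q-v)-K\theta^2,\qquad g=m-\ell-p\Delta+2/t.$$
Observe that
$$m-\ell-p\Delta=u_\theta(\hat\sigma^t,\sigma_2^t)-\theta v+K\theta^2.$$
By Equation 2 this lies in $[-1/t,2]$. Hence $|m-\ell-p\Delta|\le g\le4$. Also $|\ell|\le2|\theta|\le|\beta|$, so
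$$|m|\le|\beta|+g+3p.\tag{9}$$
Since $v-y=\beta(v+y)$ and $K\kappa\le v/2$,
$$\ell+\kappa\beta(q-y)=\kappa\beta^2(v+y)-K\kappa^2\beta^2\ge\kappa v\beta^2/2.\tag{10}$$
Now define
$$U_t=X_t-Y_t+\kappa\Big(\beta e_t-\frac v8\beta^2\Big)-p(\Delta-\epsilon)+\frac2t.$$
By Equation 10,
$$\mathbf E_tU_t\ge g+\tfrac38\kappa v\beta^2+\epsilon p\ge\tfrac38\kappa v\,(\beta^2+g+p).$$
On the other hand, $U_t-\mathbf E_tU_t=(X_t-m-Y_t)+\kappa\beta(X_t^2-q)$. Its absolute value is at most $4|\beta|+2|m|$, which is at most $6|\beta|+2g+6p$ by Equation 9. Using $g\le4$ and $p\le1$,
$$(U_t-\mathbf E_tU_t)^2\le108\,(\beta^2+g+p).$$
Hoeffding's lemma therefore gives $\mathbf E_te^{-\lambda U_t}\le1$ for $\lambda=\kappa v/144=\epsilon v^2/(288K)$. So every fixed interval satisfies $\Pr(-U(I)>x/\lambda)\le e^{-x}$.

By Equations 6 and 7, every interval $I\subseteq(0,n]$ satisfies
$$Y(I)-X(I)\le-U(I)+\frac{4\kappa}v\log(4n^2)+\frac8\epsilon+2(1+\log n).$$
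A union bound over the at most $n^2$ nonempty intervals, together with Equation 8, gives $\epsilon D_n\preceq\log n$. This proves Theorem 7 and sufficiency in Theorem 4(a).

**Necessity.** Suppose a strategy secures $v$. For $\lambda=\pm n^{-1/2}$, let the opponent repeat her strategy from Lemma 6 with $\theta=\lambda/2$. We have
$$\mathbf E_te^{\lambda X_t}=1+\lambda(m_t+\theta q_t)+O(|\lambda|^3).$$
Multiplying over rounds, the two choices of sign give, respectively,
$$\mathbf Ee^{S_n/\sqrt n}\le e^{v_+/2}+o(1),\qquad\mathbf Ee^{-S_n/\sqrt n}\ge e^{v_-/2}-o(1).$$
But $S_n\ge W_n-D_n$, and $e^{\pm D_n/\sqrt n}\to1$ in $L^2$, uniformly over opponents. So the first expectation is at least $e^{v/2}-o(1)$, and the second is at most $e^{v/2}+o(1)$. Hence $v_-\le v\le v_+$.

**Part (b).** We use the classical argument from large increments [15]. Let $k=\lfloor(v/6)\log n\rfloor$. An interval of length $k$ has $W(I)\ge2k$ with probability $\Phi(-2\sqrt{k/v})$. For large $n$ this is at least $e^{-3k/v}\ge n^{-1/2}$. With probability tending to one, this happens on one of $\lfloor n/k\rfloor$ disjoint intervals. On that interval $X(I)\le k$, so $D_n\ge k$. ∎

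### A.5 Proof of Theorem 8

Since $s$ is undominated, the minimax theorem gives $\sigma_2'$ and $c_0>0$ such that $s$ outperforms every other pure strategy by at least $c_0$ against $\sigma_2'$. Fix a small $\gamma\in(0,1)$ and put
$$\delta=\epsilon/\gamma^2,\qquad k=\lfloor\gamma^2/\delta^2\rfloor\le n.$$
Take $\epsilon$ small enough that $\delta\le1$ and $k\ge1$. The opponent repeats $\sigma_2=(1-\delta)\sigma_2^*+\delta\sigma_2'$.

Let $s_t$ be the pure strategy drawn by player 1 in round $t$, and let $r_t=u(s,\sigma_2)-u(s_t,\sigma_2)$. Then $r_t\ge c_0\delta$ whenever $s_t\ne s$. The regret bound gives $\mathbf E\,r((0,n])\le\epsilon n$. So some fixed interval $I$ of length $k$ has $\mathbf E\,r(I)\le2\epsilon k$. The expected number of rounds in $I$ with $s_t\ne s$ is at most $2\gamma^2k/c_0$.

Let $X_t'=X_t$ if $s_t=s$, and otherwise let $X_t'$ be a fresh payoff sampled from $(s,\sigma_2)$. The $X_t'$ are independent and identically distributed. Given the past and $s_t$, the difference $X_t'-X_t$ has mean $r_t$ and variance at most $4\cdot\mathbf 1[s_t\ne s]$. Therefore
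$$\mathbf E|X'(I)-X(I)|\le2\epsilon k+2\sqrt{2\gamma^2k/c_0}\le C\gamma\sqrt k.$$
Also $|\mathbf EX'(I)|\le\delta k\le\gamma\sqrt k$.

Let $\epsilon\to0$ with $\gamma$ fixed. Then $k\to\infty$, and the variance of $X_t'$ tends to $q_0=q(s,\sigma_2^*)$. The central limit theorem for bounded triangular arrays and uniform integrability give
$$\mathbf E|X(I)|=\big(\sqrt{2q_0/\pi}+O(\gamma)+o(1)\big)\sqrt k,\qquad|\mathbf EX(I)|\le C\gamma\sqrt k.$$
These estimates are uniform over player 1's strategies that meet the regret bound. In any coupling $D_n\ge(W(I)-X(I))^+$, and $\mathbf E|W(I)|=\sqrt{2vk/\pi}$. Hence
$$2\,\mathbf ED_n\ge\mathbf E|W(I)-X(I)|-\mathbf EX(I)\ge\Big(\sqrt{2/\pi}\,\big|\sqrt v-\sqrt{q_0}\big|-O(\gamma)-o(1)\Big)\sqrt k.$$
Choose $\gamma$ and then $\epsilon_0$ so that the bracket is bounded below by a positive constant. Since $\sqrt k\ge\gamma^3/(2\epsilon)$, the theorem follows. ∎

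### A.6 Proof of Lemma 11

We combine the Skorokhod embedding for martingales [16] with a dyadic decomposition, as in [12]. Haar coordinates and a Gaussian change of variables are also used in [14]. The embedding gives a Brownian motion with a slightly irregular clock. The following deterministic lemma lets us correct the clock by a change of basis.

#### A.6.1 Choosing a Basis Online

**Lemma 12** *There are absolute constants $\eta\in(0,1)$ and $C$ with the following property. For $N=2^M\ge2$ and $a\in[-\eta,\eta]^N$, there is an orthonormal basis $h_1,\dots,h_N$ of $\mathbf R^N$ such that $h_t$ is a continuous function of $a_1,\dots,a_t$ alone, and for all $n\le N$,*
$$\Big\|\sum_{t\le n}\sqrt{1+a_t}\,h_t-\mathbf 1_{(0,n]}\Big\|_2^2\le C\,\mathcal E_n(a).$$

**Proof:** Let $A(t)=a((0,t])$, with $A(t)=0$ for $t\le0$. At level $l$, write $w=2^l$, and let $\mathcal V_l$ be the space of vectors that are constant on dyadic intervals of length $w$. For $0\le j\le N/w$, define clocks
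$$\Theta_0(j)=j+A(j),\qquad\Theta_l(j)=jw+A((j-2)w)\quad(l\ge1).$$
For $l<M$, let $\Theta_l'(j)=\Theta_{l+1}(j/2)$, interpolating linearly at half-integers. Suppressing the level, define positive numbers by
$$\alpha_j^2=\Theta'(j)-\Theta'(j-1),\qquad\omega_j^2=\Theta(j)-\Theta(j-1),\qquad r_j^2=\Theta'(j)-\Theta(j-1).$$
Each right side is within $7\eta w$ of $w$, so it is positive for small $\eta$. We have $r_1=\alpha_1$ and $r_j^2+\alpha_{j+1}^2=\omega_j^2+r_{j+1}^2$.

*Construction.* We build orthonormal bases $h^l$ of $\mathcal V_l$, starting from $h_1^M=\mathbf 1_{(0,N]}/\sqrt N$. Given $h^{l+1}$, let $\psi_i$ be the unit Haar vector of the $i$th dyadic interval of length $2w$. It is positive on the first half and negative on the second. The vectors
$$f_{2i-1}=(h_i^{l+1}+\psi_i)/\sqrt2,\qquad f_{2i}=(h_i^{l+1}-\psi_i)/\sqrt2$$
form an orthonormal basis of $\mathcal V_l$. Put $z_1=f_1$. For $j<N/w$, set
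$$\varphi_j=\arctan(\alpha_{j+1}/r_j)-\arctan(r_{j+1}/\omega_j),$$
$$h_j^l=\cos\varphi_j\,z_j+\sin\varphi_j\,f_{j+1},\qquad z_{j+1}=-\sin\varphi_j\,z_j+\cos\varphi_j\,f_{j+1}.$$
For the last index put $h_j^l=z_j$ and $\varphi_j=0$. These rotations preserve orthonormality. The angles are chosen so that $r_jz_j+\alpha_{j+1}f_{j+1}=\omega_jh_j^l+r_{j+1}z_{j+1}$. By induction,
$$\sum_{i\le j}\omega_ih_i^l-\sum_{i\le j}\alpha_if_i=\omega_jh_j^l-r_jz_j.\tag{11}$$
Finally, let $h_t=h_t^0$.

*Dependence on the past.* The vector $h_j^l$ uses $\Theta_l$ only up to index $j$. It uses $\Theta_{l+1}$ and $h^{l+1}$ only up to index $j/2+1$. Hence $h_t$ uses $\Theta_0$ only up to $t$, and $\Theta_l$ only up to index $t/2^l+2$. Because of the delay of two blocks in $\Theta_l$, all these values depend only on $a_1,\dots,a_t$.

*Different levels are nearly orthogonal.* Choose $\eta$ so small that all $|\varphi_j|\le1/10$. For $l<M$ and $E\in\mathcal V_l$, let $|E|_l$ be the $\ell_1$ norm of its coordinates in the level-$l$ basis $f$. The recursion gives $|z_j|_l\le10/9$ and $|h_j^l|_l\le5/4$. Projection onto $\mathcal V_{l+1}$ sends $f_j$ to $h^{l+1}_{\lceil j/2\rceil}/\sqrt2$. So it contracts these norms by a factor of at most $5/(4\sqrt2)<0.9$. Thus, for $l\le k<M$, $E\in\mathcal V_l$ and $E'\in\mathcal V_k$,
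$$|\langle E,E'\rangle|\le0.9^{k-l}|E|_l\,|E'|_k.\tag{12}$$

*The error at one level.* Fix $n$, put $j=\lceil n/w\rceil$, and define
$$\delta_l=w^{-1/2}\sum_{J\in\mathcal J_n,\ |J|=w}|a(J)|.$$
Then $\sum_l\delta_l^2\le7\mathcal E_n(a)$. Consider $\alpha_j$ and the numbers $\alpha,\omega,r$ used in steps $j-1$ and $j$. Each has square equal to $w$ plus a difference of two averages of values of $A$, taken at multiples of $w$ in $[n-7w,n]$. So each is within $\delta_l$ of $\sqrt w$, and both angles are $O(\delta_l/\sqrt w)$. The right side of Equation 11 equals
$$(\omega_j\cos\varphi_j-r_j)z_j+\omega_j\sin\varphi_j\,f_{j+1},$$
so its norm $|\cdot|_l$ is at most $C\delta_l$. The same holds at index $j-1$.

Let $F_l$ and $F_l'$ be the piecewise linear paths with $F_l(jw)=\sum_{i\le j}\omega_ih_i^l$ and $F_l'(jw)=\sum_{i\le j}\alpha_if_i$. We have just shown that $|F_l(n)-F_l'(n)|_l\le C\delta_l$. Both $\alpha_{2i-1}$ and $\alpha_{2i}$ equal the level-$(l+1)$ value of $\omega_i/\sqrt2$. Therefore
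$$F_l'(n)-F_{l+1}(n)=\Lambda\,\alpha_j\,\psi_{\lceil j/2\rceil},$$
where $\Lambda\in[0,1]$ depends only on $n$ and $l$.

*Summing over levels.* The path $F_M$ does not depend on $a$, since $\Theta_M(1)=N$. When $a=0$, all angles vanish, $\alpha_j=\sqrt w$, $F_l=F_l'$ and $F_0(n)=\mathbf 1_{(0,n]}$. Telescoping over levels and subtracting this case gives
$$F_0(n)-\mathbf 1_{(0,n]}=\sum_{l<M}E_l,\qquad E_l=F_l(n)-F_l'(n)+\Lambda(\alpha_j-\sqrt w)\psi_{\lceil j/2\rceil}.$$
Here $E_l\in\mathcal V_l$ and $|E_l|_l\le C\delta_l$. By Equation 12, the squared norm of the sum is at most $C\sum_l\delta_l^2\le C\mathcal E_n(a)$. ∎

#### A.6.2 Constructing the Coupling

Rescale so that $v=1$, and write $d_t=Y_t^2-1$.

*Embedding.* Given $Y_1,\dots,Y_{t-1}$, the law of $Y_t$ is a mixture of centered laws on at most two points of a fixed bounded interval. Select one using a fresh uniform variable, and run a Brownian motion $B$ until its increment hits one of the selected points. This gives stopping times $0=\tau_0\le\tau_1\le\cdots$ such that the increments $B(\tau_t)-B(\tau_{t-1})$ have the joint law of the $Y_t$. We identify the two sequences.

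Put $\zeta_t=\tau_t-\tau_{t-1}-Y_t^2$. Given the first $t-1$ stages, it has mean zero by Wald's identity. It also has uniform exponential tails, because exit times from a bounded interval do. So it satisfies the hypothesis of Lemma 9(c).

*A predictable clock.* Let $\mathcal H$ be the filtration of $B$, with all the uniform variables included at time zero. Set $T_0=0$ and $T_t=T_{t-1}+1+a_t$, where $a_t=-\eta$ if $\tau_{t-1}\le T_{t-1}$ and $a_t=\eta$ otherwise. Then $a_t$ is $\mathcal H_{T_{t-1}}$-measurable and $T_t$ is a stopping time. The variable
$$G_t=\frac{B(T_t)-B(T_{t-1})}{\sqrt{1+a_t}}$$
is standard normal and independent of $\mathcal H_{T_{t-1}}$.

Fix $n$ and $x\ge0$, and put $L=x+20\log2n$. Except with probability $(n+2n^2+(2n)^{17})e^{-L}$, we have
$$\max_{t\le n}\mathcal E_t(d)\le CL,\qquad\mathcal E_n^L(\zeta)\le CL,\qquad|\zeta(I)|\le\frac\eta2|I|+CL\ \text{ for all intervals }I\subseteq(0,n].$$
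These follow from the hypothesis, Lemma 9(c), and a Chernoff bound with a small fixed exponent. Lemma 9(b) then gives $|d(I)|\le\eta|I|/2+CL$ as well.

The gap $\gamma_t=\tau_t-T_t$ has increments $d_t+\zeta_t-a_t$. Suppose $\gamma_t>0$, and let $s<t$ be the last time with $\gamma_s\le0$. Then $a_{s+2}=\dots=a_t=\eta$, so with $I=(s,t]$,
$$\gamma_t\le d(I)+\zeta(I)-\eta|I|+2\eta\le CL.$$
The case $\gamma_t<0$ is symmetric. Thus $\max_{t\le n}|\gamma_t|\le CL$.

For each $J\in\mathcal J_n$, the sum $a(J)$ therefore differs from $d(J)+\zeta(J)$ by at most $CL$. Using Equation 5 for the short intervals,
$$\mathcal E_n(a)\le14\eta^2L+3\mathcal E_n(d)+3\mathcal E_n^L(\zeta)+\sum_{J\in\mathcal J_n,\ |J|\ge L}\frac{CL^2}{|J|}\le CL.\tag{13}$$
Also $T_n\le2n$. On a fixed time interval of length $O(L)$, Brownian motion oscillates by at most $CL$ except with probability $e^{-L}$. Apply this to intervals centered at $0,1,\dots,2n$. Except with further probability $(2n+1)e^{-L}$,
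$$|B(\tau_n)-B(T_n)|\le CL.\tag{14}$$

*Changing basis.* Fix a power of two $N\ge2$, apply Lemma 12 to $a_1,\dots,a_N$, and set $\Gamma=\sum_{t\le N}G_th_t$. Each $h_t$ is $\mathcal H_{T_{t-1}}$-measurable. So for fixed $b\in\mathbf R^N$, the partial products of
$$\exp\big(iG_t\langle b,h_t\rangle+\tfrac12\langle b,h_t\rangle^2\big)$$
form a bounded martingale. Since $\sum_t\langle b,h_t\rangle^2=\|b\|_2^2$, it follows that $\mathbf Ee^{i\langle b,\Gamma\rangle}=e^{-\|b\|_2^2/2}$. Thus $\Gamma$ is a standard Gaussian vector, and $W_n=\langle\Gamma,\mathbf 1_{(0,n]}\rangle$ is a Brownian motion at the integer times $n\le N$.

For such $n$,
$$B(T_n)-W_n=\sum_{t\le N}c_tG_t,\qquad c_t=\sqrt{1+a_t}\,\mathbf 1[t\le n]-\langle h_t,\mathbf 1_{(0,n]}\rangle.$$
The $c_t$ are predictable, and $\sum_tc_t^2\le C\mathcal E_n(a)$ by Lemma 12. The variables $\exp(\pm\sum_tc_tG_t-\frac12\sum_tc_t^2)$ have mean one. So except with probability $2e^{-L}$,
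$$|B(T_n)-W_n|\le C\mathcal E_n(a)+L.$$
With Equations 13 and 14, this gives $|Y((0,n])-W_n|\le CL$. The failure probabilities sum to at most $(2n)^{20}e^{-L}=e^{-x}$.

*Removing the horizon.* The constant does not depend on $N$. Extend $W$ beyond $N$ by independent increments. The joint laws of the sequences $(Y,W)$ have fixed marginals, so they have a weak limit point as $N\to\infty$. Each event $\{|Y((0,n])-W_n|>CL\}$ is open, so its probability bound passes to the limit. Filling in Brownian bridges between integer times gives one coupling for all $n$. ∎
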